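# ON THE SECOND DERIVATIVES OF CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a superlinear function of class $C^r$ on $\mathbf R^n$, $n\ge2$. For $r>n$, we prove that the Hessian of $\operatorname{conv}E$ is almost everywhere, modulo its own kernel, the weighted harmonic mean of the Hessians of $E$ at the contact points. It follows that this Hessian is stable in $L^p_{\rm loc}$, $p<\infty$, under uniformly superlinear $C^2$ approximation of $E$. No nondegeneracy is assumed. If $n\ge3$, both conclusions fail for a function which is of class $C^r$ for every $r<n$. The same results hold for the homogeneous Monge–Ampère equation with $C^r$ boundary and data, with $n-1$ in place of $n$.

## 1. INTRODUCTION

Let $E:\mathbf R^n\to(-\infty,\infty]$ be lower semicontinuous and superlinear, and let $u=\operatorname{conv}E$ be its convex envelope. Each point $x$ interior to the domain of $u$ has a *decomposition*

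$$(1.1)\quad x=\sum_{i=1}^q\lambda_iz_i,\qquad u(x)=\sum_{i=1}^q\lambda_iE(z_i),\qquad \lambda_i>0,\quad\sum_{i=1}^q\lambda_i=1 .$$

As in thermodynamics, we call the points $z_i$ *phases* of $x$. Griewank and Rabier [8] showed that if $E$ is smooth around the phases, then $\nabla u(x)=\nabla E(z_i)$ and $u$ is locally $C^{1,1}$, although it is in general not $C^2$. Their hypotheses were relaxed in [1, 10], and related regularity classes are studied in [11]. For boundary data and for estimates up to the boundary, see [17, 3, 5].

These results bound the second derivatives of $u$. They do not say what the second derivatives are, or whether they depend continuously on $E$.

There is a natural candidate for a formula. Put $H=D^2u(x)$ and $A_i=D^2E(z_i)$. If the phases move differentiably with $x$, then $A_i\dot z_i=H\dot x$. Differentiating the first relation in (1.1) and using $H(z_i-x)=0$, one is led to

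$$(1.2)\quad H=\sum_{i=1}^q\lambda_i\,HA_i^+H,$$

where $A_i^+$ is the Moore–Penrose inverse. Thus, on the range of $H$, the inverse of $H$ should be the average of the inverses of the $A_i$. Physically, the susceptibility of a mixture, along the variations that preserve coexistence, should be the average of the susceptibilities of its phases.

This computation can be justified under the nondegeneracy conditions of sensitivity analysis [2], and generic functions are studied in [14]. For an arbitrary smooth $E$, however, the $A_i$ may be singular, and the phases may be nonunique or move through Cantor sets. We know of no earlier treatment of (1.2) in that generality.

We shall see that the validity of (1.2) is decided by the same smoothness threshold as the Morse–Sard theorem for real functions. *If $E$ is of class $C^r$ on $\mathbf R^n$ with $r>n\ge2$, then (1.2) holds at almost every $x$, for every decomposition of $x$. If $n\ge3$, there is a function, of class $C^r$ for all $r<n$, for which (1.2) is wrong by a factor of two throughout an open set.*

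More generally, suppose that the domain of $E$ is an $N$-dimensional $C^r$ submanifold of $\mathbf R^n$. Then the condition is $r>\max(N,2)$, whatever the ambient dimension and the number of phases, and the threshold $N$ is sharp for $N\ge3$. We do not decide the case $r=N$. Note also that (1.2) determines $H$ once its kernel is known. We identify that kernel too, but only under the stronger assumption $r>n+(n+1)N$.

The kernel is not needed for the main application. When $N=n$, or when the domain of $E$ bounds a convex body, the condition $r>\max(N,2)$ makes convexification continuous at $E$ from $C^2$ into $W^{2,p}_{\rm loc}$, $p<\infty$, among uniformly superlinear functions. This also fails for $2\le r<N$. Below the threshold, two energies may thus be arbitrarily close in $C^r$ and still predict very different susceptibilities almost everywhere in an open set. For boundary data, the result is a second order stability theorem for $\det D^2u=0$. Stability of this kind was proved by De Philippis and Figalli [4] for Monge–Ampère equations whose right-hand side is bounded away from zero and infinity.

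The difficulty is that a decomposition has about $nN$ parameters, so that an argument of Sard type applied to it requires about $nN$ derivatives. To reach $N$, one must examine each phase separately. We do so by showing that every convex $C^{1,1}$ function has, in a weak sense, a third derivative along the segments on which it is affine. The proof combines the regions of Macbeath [13] and their covering properties [7] with the Calderón–Zygmund inequality.

This third derivative is then computed from a single phase by a theorem of Morse–Sard type. There we use Yomdin's idea [19] of replacing smooth functions by Taylor polynomials on small cubes, and a count over scales familiar from the theory of mean porosity [12]. The counterexample is built on a Cantor construction in the manner of Whitney [18].

Hypotheses and elementary inequalities are collected in §2. The two tools are developed, independently of each other, in §§3 and 4. Formula (1.2) is proved in §5, continuity in §6, and sharpness in §7.

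For noninteger $r$, $C^r$ denotes the local Hölder class. We write $A[\xi]=A\xi\cdot\xi$ for a symmetric matrix $A$, and $|K|$ for the Lebesgue measure of a set $K$. Standard facts from convex analysis may be found in [15].

## 2. PRELIMINARIES

Let $\operatorname{dom}(E)^*$ be the set of points at which $E$ is finite and has a subgradient. We shall assume that, for some $r\ge2$ and $1\le N\le n$,

$$(2.1)\quad E\not\equiv\infty\ \text{ is lower semicontinuous and }\ \lim_{|z|\to\infty}E(z)/|z|=\infty,$$

$$(2.2)\quad \begin{array}{l}\operatorname{dom}(E)^*\text{ lies in a relatively open subset }\mathcal O\text{ of }\operatorname{dom}(E)\text{ such that}\\ \mathcal O\text{ is an }N\text{-dimensional }C^r\text{ submanifold of }\mathbf R^n\text{ and }E\in C^r(\mathcal O).\end{array}$$

Submanifolds have no boundary. We put $u=\operatorname{conv}E$ and $\Omega=\operatorname{int}(\operatorname{dom}u)$. The two most important cases are the following.

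**(a)** $N=n$, so that $\mathcal O$ is open in $\mathbf R^n$. This is the setting of [8, §4], and it includes every superlinear $E\in C^r(\mathbf R^n)$.

**(b)** $N=n-1$ and $\mathcal O=\operatorname{dom}(E)=\partial\Omega$, with $\Omega$ bounded and convex. If $\Omega$ is strictly convex, $u$ is then the convex solution of $\det D^2u=0$ with boundary values $E$.

From [8, Theorem 2.1, Remark 2.1 and Theorem 3.1] we take the following facts, which need only (2.1). The domain of $u$ is the convex hull of $\operatorname{dom}(E)$. Every $x\in\Omega$ has a decomposition with $q\le n+1$. Finally, if $\ell$ is an affine function supporting $u$ at $x$, then for every decomposition of $x$,

$$(2.3)\quad E\ge\ell,\qquad E(z_i)=\ell(z_i),\qquad u=\ell\ \text{ on }\operatorname{conv}\{z_1,\dots,z_q\}.$$

In particular $z_i\in\mathcal O$, and $u=\ell$ on the segment with endpoints $x\pm\lambda_i(z_i-x)$.

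By Alexandrov's theorem, $\Omega$ has a Borel subset of full measure at each point $x$ of which $u$ is differentiable and there is a symmetric matrix $H=D^2u(x)\ge0$ such that

$$(2.4)\quad g'=\nabla u(x)+H(x'-x)+o(|x'-x|),\qquad g'\in\partial u(x').$$

We call these points *regular*. At a regular point, $u$ has the corresponding Taylor expansion of order two.

Given a decomposition of a regular point, let $T_i$ be the tangent space to $\mathcal O$ at $z_i$. The restriction of $E-\ell$ to $\mathcal O$ has a minimum at $z_i$. Its Hessian there is therefore a well defined nonnegative symmetric operator $A_i$ on $T_i$. We denote by $A_i^+$ its Moore–Penrose inverse, extended by zero on $T_i^\perp$. This gives (1.2) a meaning for every $N$. In case (a), $A_i=D^2E(z_i)$.

**Lemma 2.1.** *For every decomposition of a regular point $x$,*

$$(2.5)\quad H\Big[\sum\lambda_iw_i\Big]\le\sum\lambda_iA_i[w_i],\qquad\forall\,w_i\in T_i,$$

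$$(2.6)\quad \operatorname{span}\{z_i-x\}+\sum\ker A_i\subset\ker H .$$

*If $\nu$ is in the range of $H$, then $A_iA_i^+\nu$ is the orthogonal projection of $\nu$ onto $T_i$.*

*Proof.* Let $z_i(s)$ be a curve in $\mathcal O$ through $z_i$ with velocity $w_i$. Expanding
$$(u-\ell)\Big(\sum\lambda_iz_i(s)\Big)\le\sum\lambda_i(E-\ell)(z_i(s))$$
to second order gives (2.5). Hence $H[w]=0$ for $w\in\ker A_i$, while $H[z_i-x]=0$ by (2.3). As $H\ge0$, this proves (2.6). The range of $H$ is then orthogonal to $\ker A_i$, which gives the last assertion. $\square$

*Remark 2.1.* If (1.2) holds, then for every $\xi\in\mathbf R^n$,

$$(2.7)\quad H[\xi]=\min\Big\{\sum\lambda_iA_i[w_i]\,;\ w_i\in T_i,\ \sum\lambda_iw_i\in\xi+\ker H\Big\}.$$

Indeed, one inequality is (2.5). For the other, (1.2) shows that the choice $w_i=A_i^+H\xi$ is admissible and gives the value $H[\xi]$. $\square$

## 3. THIRD DERIVATIVES ALONG AFFINE SEGMENTS

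In this section, $U$ is any convex function on $\mathbf R^n$ whose gradient is $1$-Lipschitz. We fix a unit vector $e$ and a compact set $K$, and write $K_j=\{x;\ \operatorname{dist}(x,K)\le j\}$. The constants $C$ do not depend on the parameter $h\in(0,1]$. Set

$$M_h(x)=\{\xi;\ |\xi|\le1,\ U(x+\xi)+U(x-\xi)-2U(x)\le h^2\}.$$

This is a symmetric convex body containing the ball of radius $h$. We measure vectors $g$ and matrices $A$ by

$$\|g\|_{x,h}=\max_{\xi\in M_h(x)}g\cdot\xi,\qquad \|A\|_{x,h}=\max_{\xi,\xi'\in M_h(x)}A\xi\cdot\xi'.$$

Both norms are nondecreasing in $h$. The first lemma is a version of a classical property of Macbeath regions [7].

**Lemma 3.1.** (i) *If $x'\in x+\frac18M_h(x)$, then $\frac14M_h(x)\subset M_h(x')\subset4M_h(x)$. Consequently, the norms at $x$ and $x'$ are equivalent, with absolute constants, whenever $|x'-x|\le h$.*

(ii) *There are finitely many points $x_j\in K_3$ such that the sets $P_j=x_j+\frac1{16}M_h(x_j)$ cover $K_3$, and no point lies in more than $C(n)$ of the sets $P_j^*=x_j+\frac18M_h(x_j)$.*

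*Proof.* Drop the index $h$. If $\ell$ is the affine function tangent to $U$ at $x$, then

$$(3.1)\quad 0\le U-\ell\le h^2\quad\text{on }x+M(x).$$

Let $x'\in x+\frac12M(x)$ and $\xi\in M(x)$. By (3.1), the second difference of $U$ at $x'$ with step $\xi/2$ is at most $2h^2$. By convexity, the one with step $\xi/4$ is at most $h^2$. Thus $M(x)\subset4M(x')$. If $x'\in x+\frac18M(x)$, it follows that $x\in x'+\frac12M(x')$, and the two points can be exchanged. The last statement in (i) follows by dividing $[x,x']$ into eight parts.

For (ii), put $c=1/500$ and choose a maximal family of points $x_j\in K_3$ for which the sets $x_j+cM(x_j)$ are disjoint. If $x\in K_3$, then $x+cM(x)$ meets one of these sets. By (i), $M(x)\subset16M(x_j)$, so that $x\in x_j+17cM(x_j)\subset P_j$. Next, if $x\in P_j^*$, then $x_j+cM(x_j)$ lies in $x+M(x)$ and has volume at least $(c/4)^n|M(x)|$. This bounds the overlap. $\square$

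For a function $f$ which is locally $C^{1,1}$, put
$$J_h(f)=\int_{K_2}\|D^2f(x)\|_{x,h}\,dx,\qquad \|f\|_1=\int_{K_2}|f|\,dx.$$

**Lemma 3.2.** *For all such $f$, all $0<s\le1$ and all $\tau>0$,*

$$(3.2)\quad \int_{K_3}\|D^2U(x)\|_{x,h}\,dx\le Ch^2,$$

$$(3.3)\quad \int_{K_1}\|\nabla f(x)\|_{x,h}\,dx\le C\big(s^{-1}\|f\|_1+sJ_h(f)\big),$$

$$(3.4)\quad \tau\,\big|\{x\in K_1;\ h\|\nabla\partial_ef(x)\|_{x,h}>\tau\}\big|\le C\Big(s^{-1}\sum_{l=0}^2h^l\|\partial_e^lf\|_1+sJ_h(f)\Big).$$

*Proof.* If $P_j$ meets $K_1$, then $P_j^*\subset K_2$. By Lemma 3.1(ii), it is therefore enough to prove each inequality with $P_j$ on the left and $P_j^*$ on the right, the right side of (3.2) being replaced by $Ch^2|P_j^*|$.

By John's theorem, an affine change of variables sends $x_j$ to $0$ and places $M_h(x_j)$ between the balls of radii $1$ and $\sqrt n$. Its Jacobian affects both sides equally. By Lemma 3.1(i), the norms $\|\cdot\|_{x,h}$, $x\in P_j^*$, become uniformly equivalent to the Euclidean norms. The vector $he$ becomes a vector $a$ with $|a|\le\sqrt n$.

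In the new variables, (3.2) follows from (3.1) by integrating $\Delta U$ against a cutoff function, since $|D^2U|\le\Delta U$. Inequality (3.3) follows from the usual interpolation inequality in $W^{2,1}(P_j^*)$. Its constant is uniform because $P_j^*$ is convex and lies between two fixed balls.

For (3.4), recall the weak type inequality $\tau|\{|\partial_1\partial_2F|>\tau\}|\le C\|\Delta F\|_{L^1}$ for compactly supported $F\in C^{1,1}(\mathbf R^2)$ [16, Chapters II and III]. A linear change of variables and Fubini's theorem give, for compactly supported $F\in C^{1,1}(\mathbf R^n)$ and any vectors $a',b'$,

$$\tau\,|\{|\partial_{a'}\partial_{b'}F|>\tau\}|\le C\big(\|\partial_{a'}^2F\|_{L^1}+\|\partial_{b'}^2F\|_{L^1}\big).$$

Here $C$ is an absolute constant, the case of dependent vectors being trivial. Take $a'=s^{-1/2}a$, let $b'$ be $s^{1/2}$ times a coordinate vector, and put $F=\chi f$, where $\chi=1$ on $P_j$, $\operatorname{supp}\chi\subset P_j^*$ and $\|\chi\|_{C^2}\le C$. With norms in $L^1(P_j^*)$, we have

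$$\|\partial_a^2F\|\le C\sum_{l=0}^2\|\partial_a^lf\|,\qquad\|D^2F\|\le C(\|f\|+\|D^2f\|).$$

Summing over the coordinate vectors yields (3.4). $\square$

Fix a smooth function $\varphi$ supported in $[-1,1]$, with integral $1$ and vanishing first and second moments, and put

$$U^h(x)=\int U(x+h\sigma e)\varphi(\sigma)\,d\sigma .$$

Write $\nu(x)=D^2U(x)e$ wherever $\nabla U$ is differentiable. The function $\gamma$ in the next theorem plays the role of $\partial_\zeta\partial_e^2U$.

**Theorem 3.1.** *Suppose that $\nabla U$ is differentiable at every point of $K$. Let $\zeta:K\to\mathbf R^n$ be bounded and measurable, and suppose that for some $\theta>0$, $U$ is affine on each segment $[x-\theta\zeta(x),x+\theta\zeta(x)]$. Then the limit*

$$(3.5)\quad \gamma=\lim_{h\to0}\ \zeta\cdot\nabla\partial_e^2U^h$$

*exists in $L^1(K)$. Moreover, for every $\varepsilon>0$ there are measurable sets $G_h\subset K$, with $|K\setminus G_h|\to0$ as $h\to0$, such that*

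$$(3.6)\quad |\zeta(x)\cdot\nu(x')-t\gamma(x)|\le\varepsilon h$$

*whenever $x$ and $x'=x+te$ belong to $G_h$ and $|t|\le h$.*

*Proof.* Decrease $\theta$ so that $\theta|\zeta|\le1$. Then $\theta\zeta(x)\in M_h(x)$ for every $h$. Also, $D^2U(x)\zeta(x)=0$. Hence

$$(3.7)\quad |\zeta(x)\cdot g|\le C\|g\|_{x,h}\quad\forall g\in\mathbf R^n,\qquad\zeta(x)\cdot\nu(x)=0 .$$

By continuity of translations in $L^1$, the quantity
$$\omega(h)=h+\sup_{|t|\le h}\|\partial_e^2U(\cdot+te)-\partial_e^2U\|_1$$
tends to $0$ with $h$. Taylor's formula in the direction $e$ and the moment conditions on $\varphi$ give

$$(3.8)\quad \sum_{l=0}^2h^{l-2}\|\partial_e^l(U-U^h)\|_1+h\|\partial_e^3U^h\|_1\le C\omega(h).$$

For the last term, one derivative is placed on $\varphi$ and $\int\varphi'=0$ is used. Placing all derivatives in the direction $e$ on $\varphi$, we obtain from (3.2) and Lemma 3.1(i) that

$$(3.9)\quad J_h(U)\le Ch^2,\qquad J_h(\partial_e^lU^h)\le Ch^{2-l},\quad0\le l\le3 .$$

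We now apply Lemma 3.2 three times, with $h$ small and $s=\omega(h)^{1/2}$.

First, let $h'\le h$ and $f=\partial_e^2(U^h-U^{h'})$. Then $\|f\|_1\le C\omega(h)$. Since $J_{h'}\le J_h$, (3.9) gives $J_{h'}(f)\le C$. By (3.7) and (3.3), both used at the scale $h'$,
$$\int_K|\zeta\cdot\nabla f|\,dx\le C\omega(h)^{1/2}.$$
This proves that the limit (3.5) exists.

Next, (3.4) with $f=U-U^h$ and $\tau=\eta h^2$ gives, for every $\eta>0$,
$$\big|\{x\in K;\ \|\nu(x)-\nabla\partial_eU^h(x)\|_{x,h}>\eta h\}\big|\le C\eta^{-1}\omega(h)^{1/2}.$$

Finally, (3.3) with $f=\partial_e^3U^h$, together with Lemma 3.1(i), gives
$$\int_K\int_{-h}^h\|\nabla\partial_e^3U^h(x+te)\|_{x,h}\,dt\,dx\le C\omega(h)^{1/2}.$$

It follows that the function

$$\begin{aligned}R_h(x)={}&h^{-1}\|\nu(x)-\nabla\partial_eU^h(x)\|_{x,h}+\int_{-h}^h\|\nabla\partial_e^3U^h(x+te)\|_{x,h}\,dt\\&+|\zeta(x)\cdot\nabla\partial_e^2U^h(x)-\gamma(x)|\end{aligned}$$

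tends to $0$ in measure on $K$.

Let $x$ and $x'=x+te$ be in $K$, with $|t|\le h$. By (3.7), $\zeta(x)\cdot\nu(x')=\zeta(x)\cdot(\nu(x')-\nu(x))$. Replace $\nu$ by $\nabla\partial_eU^h$ at both points, and expand to first order in $t$. As the norms at $x$ and $x'$ are equivalent, this yields
$$|\zeta(x)\cdot\nu(x')-t\gamma(x)|\le Ch\,(R_h(x)+R_h(x')).$$
It remains to take $G_h=\{R_h\le\varepsilon/(2C)\}$. $\square$

## 4. A THEOREM OF MORSE–SARD TYPE

We shall need one fact about semialgebraic sets. Let $(S_a)$ be a semialgebraic family of subsets of $\mathbf R\times\mathbf R^d$. Then the projection of $S_a$ onto the first factor is a union of at most $C$ points and open intervals, with $C$ independent of $a$, such that over each interval $S_a$ has a $C^1$ section with monotone coordinates. This follows from definable choice and the monotonicity theorem, both with parameters [6, Chapters 3, 6 and 7].

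**Lemma 4.1.** *Let $\alpha,\beta:\mathbf R\times\mathbf R^d\to\mathbf R^m$ be polynomial maps of degree at most $D$ such that $\alpha\cdot d\beta=dt$, where $t$ is the first coordinate. Let $\eta>0$, and let $Y$ be a bounded set such that*

$$(4.1)\quad |\alpha(p)\cdot(\beta(p')-\beta(p))|\le\eta,\qquad\forall\,p,p'\in Y.$$

*Then $t(Y)$ is covered by $C$ intervals of length $C\eta$, where $C$ depends only on $d$, $m$ and $D$.*

*Proof.* Subtract a constant from $\beta$ so that it vanishes at some point of $Y$. Then (4.1) gives $|\alpha(p)\cdot\beta(p')|\le2\eta$ on $Y\times Y$.

Among the bases of $\operatorname{span}\beta(Y)$ made of elements of $\beta(Y)$, choose one, $\beta_1,\dots,\beta_k$, whose volume is at least half the supremum. By Cramer's rule, all elements of $\beta(Y)$ have coordinates in $[-2,2]$ in this basis. Thus $t(Y)\subset t(S)$, where

$$S=\Big\{(p,s)\,;\ \beta(p)=\sum s_j\beta_j,\quad|s_j|\le2,\quad|\alpha(p)\cdot\beta_j|\le2\eta,\ \ 1\le j\le k\Big\}.$$

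The set $S$ belongs to one of finitely many semialgebraic families determined by $d,m,D$. Consider one of the intervals described before the lemma, with its section $(p(t),s(t))$. Along it,

$$1=\alpha(p(t))\cdot\frac d{dt}\beta(p(t))\le2\eta\sum_j|s_j'(t)|.$$

Each $s_j$ is monotone with values in $[-2,2]$, so the interval has length at most $8m\eta$. $\square$

Now let $X:\mathcal U\to\mathbf R^n$ and $f:\mathcal U\to\mathbf R$ be of class $C^r$ on an open set $\mathcal U\subset\mathbf R^N$. In this section $X$ need not be an immersion, and $N$ may exceed $n$. Put
$$\Phi(y,g)=f(y)-g\cdot X(y).$$

The relations (4.2) below imply $\nu\cdot dX=(DX\,v)\cdot dg$ along any differentiable curve. The next theorem is a substitute for this identity when $y$ is merely continuous.

**Theorem 4.1.** *Assume $r>\max(N,2)$. Let $K\subset\mathbf R^n$ be compact and $e$ a unit vector. Let $y:K\to\mathcal U$, $v:K\to\mathbf R^N$ and $g,\nu:K\to\mathbf R^n$ be continuous, with $g$ Lipschitz. Suppose that on $K$,*

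$$(4.2)\quad \nabla_y\Phi(y,g)=0,\qquad D_y^2\Phi(y,g)\,v=DX(y)^T\nu,$$

*and that $v=0$ wherever $D_y^2\Phi(y,g)=0$. Suppose also that for every $\varepsilon>0$ there are measurable sets $G_h\subset K$, with $|K\setminus G_h|\to0$ as $h\to0$, such that*

$$(4.3)\quad \big|\nu\cdot(X(y')-X(y))-(DX(y)v)\cdot(g'-g)-t\big|\le\varepsilon h$$

*whenever $x$ and $x'=x+te$ belong to $G_h$ and $|t|\le h$. Here unprimed maps are evaluated at $x$ and primed ones at $x'$. Then $|K|=0$.*

*Proof.* Lower $r$ slightly, if necessary, so that it is not an integer. By writing $K$ as a countable union of compact sets, we may assume that $y(K)$ lies in a closed ball $\mathcal B\subset\mathcal U$ and that one of the following holds:

- $v=0$ on $K$. We then put $\iota=0$.
- For some indices $i,j$, one has $|\partial_{y_i}\partial_{y_j}\Phi|\ge c_0>0$ on $\mathcal B\times g(K)$. We then put $\iota=1$.

Let $b$ be a large integer, to be fixed later. Take $\varepsilon=1/b$ and write $G^k$ for $G_h$ with $h=b^{-k}$. Put
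$$l_k=\lceil(k+1)/(r-\iota)\rceil.$$
Since $r-\iota>1$, we have $l_{k+1}-l_k\in\{0,1\}$, and there is $k_0$ such that $l_{k+1}\le k+1$ for $k\ge k_0$.

Fix a line parallel to $e$, with coordinate $t$. For a point of $K$ on this line, let $I_k$ be the $b$-adic interval of length $b^{-k}$ containing $t$, and let $Q_k$ be the $b$-adic cube of side $b^{-l_k}$ containing $y$. We shall count the possible pairs $(I_k,Q_k)$ for $k\ge k_0$. The constants $C$ are independent of $b$, of $k$ and of the line.

*Step 1. Given $I_k$ and $Q_k$, the points of $G^k$ produce at most $C$ intervals $I_{k+1}$.*

Let $\tilde X,\tilde f$ be the Taylor polynomials of $X,f$ of degree $\lfloor r\rfloor$ at a point of $Q_k\cap\mathcal B$, and put $\tilde\Phi=\tilde f-g\cdot\tilde X$ and $\delta=b^{-l_k}$. On $Q_k\cap\mathcal B$, the derivatives of order $l\le2$ of $X-\tilde X$ and $f-\tilde f$ are bounded by $C\delta^{r-l}$. Regard $(t,y,g,v,\nu)$ as independent variables, and define

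$$\beta=\big(t,\ \tilde X,\ g,\ y,\ \nabla_y\tilde\Phi\big),\qquad \alpha=\big(1,\ -\nu,\ D\tilde X\,v,\ D\tilde X^T\nu-D_y^2\tilde\Phi\,v,\ v\big).$$

Since $d(\nabla_y\tilde\Phi)=D_y^2\tilde\Phi\,dy-D\tilde X^Tdg$, we have $\alpha\cdot d\beta=dt$.

Let $Y$ be the set of values of $(t,y,g,v,\nu)$ at the points under consideration. The left side of (4.1) has five terms. By (4.3), the sum of the first three is at most $b^{-k-1}+C(\delta^r+|v|\delta^{r-1})$ in absolute value. By (4.2), each of the last two is at most $C(\delta^r+|v|\delta^{r-1})$. As $\delta^{r-\iota}\le b^{-k-1}$, condition (4.1) holds with $\eta=Cb^{-k-1}$. Lemma 4.1 proves the claim.

*Step 2. Given $I_{k+1}$ and $Q_k$, there are at most $Cb^{(N-\iota)(l_{k+1}-l_k)}$ cubes $Q_{k+1}$.*

This is trivial unless $\iota=1$ and $l_{k+1}=l_k+1$. In that case put $\delta'=b^{-l_{k+1}}\ge b^{-k-1}$, and let $g_0$ be one value of $g$ on $I_{k+1}$. Since $g$ is Lipschitz, the first equation in (4.2) gives
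$$|\partial_{y_j}\Phi(y,g_0)|\le C\delta'$$
for all the points under consideration.

Arrange the subcubes of $Q_k$ of side $\delta'$ in $b^{N-1}$ columns parallel to the $i$th axis. If $y,y'\in\mathcal B$ lie in the same column, then
$$|\partial_{y_j}\Phi(y',g_0)-\partial_{y_j}\Phi(y,g_0)|\ge c_0|y_i'-y_i|-C\delta'.$$
Hence at most $C$ subcubes occur in each column.

*Step 3. Conclusion.* Define $\sigma$ by
$$\frac{N-\iota}{r-\iota}=1-2\sigma.$$
The hypothesis $r>N$ says that $\sigma>0$. Let $K^{(m)}$ be the set of points of $K$ which lie outside $G^k$ for at most $\sigma m$ of the indices $k_0\le k<m$. Then

$$|K\setminus K^{(m)}|\le\frac1{\sigma m}\sum_{k=k_0}^{m-1}|K\setminus G^k|\longrightarrow0\qquad(m\to\infty).$$

There are at most $2^m$ choices for the set of exceptional indices. At an exceptional index, there are at most $b$ choices for $I_{k+1}$; at the others, Step 1 applies. Together with Step 2, this shows that on each line, $K^{(m)}$ meets at most
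$$C_b\,(2C^2)^m\,b^{\sigma m}\,b^{(1-2\sigma)m}$$
intervals $I_m$, where $C_b$ is independent of $m$ and of the line. Their total length is at most $C_b(2C^2b^{-\sigma})^m$. Choose $b$ so that $b^\sigma>2C^2$. Fubini's theorem then gives $|K^{(m)}|\to0$, and so $|K|=0$. $\square$

## 5. THE HESSIAN OF THE CONVEX ENVELOPE

We can now prove the main result.

**Theorem 5.1.** *Assume (2.1) and (2.2) with $r>\max(N,2)$. Then, for almost every $x\in\Omega$ and for every decomposition of $x$, the Hessian $H=D^2u(x)$ satisfies*
$$H=\sum_{i=1}^q\lambda_i\,HA_i^+H.$$

*Proof.* For $N<n$, the function $u$ need not be $C^{1,1}$. We therefore apply §3 to its Moreau envelope
$$U(p)=\inf_x\big\{u(x)+\tfrac12|p-x|^2\big\}.$$
This function is convex, and both $\nabla U$ and $p\mapsto p-\nabla U(p)$ are $1$-Lipschitz. For $x\in\Omega$, one has $g\in\partial u(x)$ if and only if $\nabla U(x+g)=g$.

Let $x$ be regular, $g=\nabla u(x)$ and $p=x+g$. By (2.4), $\nabla U$ is differentiable at $p$, with $D^2U(p)=H(I+H)^{-1}$. Thus, for any unit vector $e$, the vector $\nu=D^2U(p)e$ satisfies
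$$e-\nu=(I+H)^{-1}e,\qquad\nu=H(e-\nu).$$
By polarization, the conclusion at $x$ is equivalent to the validity of

$$(5.1)\quad \nu\cdot(e-\nu)=\sum\lambda_iA_i^+[\nu]$$

for all $e$ in a fixed finite set of unit vectors.

Suppose that, for some $e$ and $q$, the regular points having a decomposition with $q$ terms which violates (5.1) do not form a null set. These points form the projection of a Borel set. By the Jankov–von Neumann theorem [9, Theorems 18.1 and 21.10], this projection is measurable, and a violating decomposition can be selected measurably on it. By Lusin's theorem, $g$, $H$, $\lambda_i$ and $z_i$ are continuous on a compact subset of positive measure.

Let $K$ be the image of this subset under $x\mapsto p$. The inverse map is $1$-Lipschitz, so $|K|>0$. From now on, all quantities are regarded as functions of $p\in K$. In particular, $g=\nabla U$ is Lipschitz.

Put $\zeta_i=z_i-x$. By (2.3), $g$ is a subgradient of $u$ all along the segment with endpoints $x\pm\lambda_i\zeta_i$. Hence $U$ is affine on the segment with endpoints $p\pm\lambda_i\zeta_i$, and Theorem 3.1 associates a function $\gamma_i$ with $\zeta_i$. Since $\sum\lambda_i\zeta_i=0$, formula (3.5) shows that $\sum\lambda_i\gamma_i=0$ almost everywhere. Setting

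$$c_i=\nu\cdot(e-\nu)-\gamma_i-A_i^+[\nu],$$

we conclude from the failure of (5.1) that $\sum\lambda_ic_i\ne0$ almost everywhere on $K$.

We may therefore fix one index $i$, which we drop from the notation, and replace $K$ by a compact subset of positive measure on which $c\ne0$. By the theorems of Lusin and Egorov, we may also assume that $c$, $\gamma$ and $w=A^+\nu$ are continuous on $K$, and that

$$(5.2)\quad \nabla U(p+te)-\nabla U(p)=t\nu(p)+o(t)\quad\text{uniformly for }p\in K.$$

Finally, we may assume that $z(K)$ lies in the range of one $C^r$ parametrization $X$ of $\mathcal O$.

Put $f=E\circ X$, and define $y$ and $v$ by $X(y)=z$ and $DX(y)v=w$. The first relation in (4.2) follows from (2.3). The second follows from Lemma 2.1, since $D_y^2\Phi=DX^TA\,DX$. Also, $v=0$ when $A=0$.

Let $p$ and $p'=p+te$ lie in the set $G_h$ of Theorem 3.1, with $|t|\le h$. Since $z=p-g+\zeta$ and $\nu\cdot\zeta=0$,

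$$\nu\cdot(z'-z)-w\cdot(g'-g)=t\,\nu\cdot e-(\nu+w)\cdot(g'-g)+\nu\cdot\zeta'.$$

By (3.6), with the two points exchanged, $|\nu\cdot\zeta'+t\gamma'|\le\varepsilon h$. Together with (5.2) and the uniform continuity of $\gamma$, this gives

$$|\nu\cdot(z'-z)-w\cdot(g'-g)-c\,t|\le\varepsilon h+o(h).$$

As $\varepsilon$ is arbitrary and $|c|$ is bounded below, the maps $y$, $v/c$, $g$, $\nu/c$ satisfy all the hypotheses of Theorem 4.1. Hence $|K|=0$, a contradiction. $\square$

If Theorem 4.1 is applied to all the phases at once, more derivatives are needed, but the kernel of $H$ is obtained as well. Formula (2.7) then expresses $H$ in terms of the phases alone.

**Theorem 5.2.** *Assume (2.1) and (2.2) with $r>n+(n+1)N$. Then, for almost every $x\in\Omega$, equality holds in (2.6) for every decomposition of $x$ with $q\le n+1$.*

*Proof.* Suppose not. As above, on a set of positive measure we can select measurably a decomposition with $q$ fixed, together with a nonzero vector $\nu\in\ker H$ orthogonal to the left side of (2.6). We may assume that each $z_i$ stays in the range of one parametrization $X_i$. Put

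$$y=(\lambda_2,\dots,\lambda_q,y_1,\dots,y_q),\qquad X(y)=\sum\lambda_iX_i(y_i),\qquad f(y)=\sum\lambda_iE(X_i(y_i)),$$

where $\lambda_1=1-\sum_{i\ge2}\lambda_i$. The number of variables is at most $n+(n+1)N$.

At the selected decomposition, with $g=\nabla u(x)$, we have $X(y)=x$ and, by (2.3), $\nabla_y\Phi=0$ and
$$D_y^2\Phi[\dot y]=\sum\lambda_iA_i[DX_i\,\dot y_i].$$
Thus $DX$ maps $\ker D_y^2\Phi$ onto the left side of (2.6). The second equation in (4.2) is therefore solvable. Let $v$ be its solution of least norm, and put $w=DX\,v$.

Since $0\ne\nu\in\ker H$, we have $\nu-Hw\ne0$. Hence, for some coordinate vector $e$, the function $c=(\nu-Hw)\cdot e$ is nonzero on a compact set $K$ of positive measure. We may assume that all these maps are continuous on $K$ and that (2.4) holds uniformly there. Then $g$ is Lipschitz on $K$, and for $x$ and $x'=x+te$ in $K$,
$$\nu\cdot(x'-x)-w\cdot(g'-g)=ct+o(t).$$
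Theorem 4.1, applied with $v/c$ and $\nu/c$, gives a contradiction. $\square$

## 6. CONTINUITY OF CONVEXIFICATION

In this section, $E$ satisfies (2.1) and (2.2), and we are in case (a) or (b). We consider functions $E_k$ with the same domain as $E$ such that

$$(6.1)\quad \text{each }E_k\text{ satisfies (2.1), the limit being uniform in }k,$$

$$(6.2)\quad \begin{array}{l}E_k-E\to0\text{ uniformly on bounded subsets of }\operatorname{dom}(E),\\ \text{and in }C^2\text{ on compact subsets of }\mathcal O.\end{array}$$

Only two derivatives of $E_k$ are involved. Put $u_k=\operatorname{conv}E_k$. The following lemma is a uniform version of the estimates in [8, §4] and [17].

**Lemma 6.1.** *Let $\kappa\subset\Omega$ be compact. For $k$ large, the phases of the points of $\kappa$ relative to $E_k$ lie in a fixed compact subset of $\mathcal O$. Moreover, $u_k\to u$ uniformly on $\kappa$, and for $k$ large, $u_k$ is bounded in $C^{1,1}$ near $\kappa$.*

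*Proof.* Enlarge $\kappa$ slightly. A neighborhood of $\kappa$ lies in the convex hull of finitely many points of $\operatorname{dom}(E)$, and the $E_k$ are uniformly bounded below. Hence the $u_k$ are uniformly bounded, and so uniformly Lipschitz, near $\kappa$.

By (2.3), a phase relative to $E_k$ minimizes $E_k(z)-g_k\cdot z$ for some bounded $g_k$. These phases are bounded by (6.1). By (6.2) and lower semicontinuity, any of their limits as $k\to\infty$ minimizes some function $E(z)-g\cdot z$, and so lies in $\mathcal O$. This proves the first assertion, which also applies to $E$ itself. If a compact set $L\subset\mathcal O$ contains the phases for both $E$ and $E_k$, then $|u_k-u|\le\max_L|E_k-E|$ on $\kappa$.

Now let $\ell$ support $u_k$ at $x\in\kappa$, and take a decomposition with $\lambda_1\ge1/(n+1)$. Every vector $\xi$ can be written as
$$\xi=\lambda_1w+\mu(z_1-x),\qquad w\in T_1,\quad|w|+|\mu|\le C|\xi|.$$
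In case (a), take $\mu=0$. In case (b), note that the hyperplane $z_1+T_1$ is at distance at least $\operatorname{dist}(\kappa,\partial\Omega)$ from $x$.

For small $\xi$, choose $z'\in\mathcal O$ with $z'=z_1+w+O(|\xi|^2)$. Then $(E_k-\ell)(z')=O(|\xi|^2)$. Replace $z_1$ by $z'$, multiply all the weights by $1-\mu$, and add $\mu$ to the first one. The resulting convex combination is a point $x+\xi+O(|\xi|^2)$ at which $u_k-\ell=O(|\xi|^2)$. The Lipschitz bound now gives $0\le(u_k-\ell)(x+\xi)\le C|\xi|^2$, so that $0\le D^2u_k\le2CI$ in the sense of distributions in the interior of $\kappa$. $\square$

**Theorem 6.1.** *Assume (2.1) and (2.2) with $r>\max(N,2)$, in case* (a) *or* (b). *If (6.1) and (6.2) hold, then*
$$\operatorname{conv}E_k\to\operatorname{conv}E\quad\text{in }W^{2,p}_{\rm loc}(\Omega),\qquad1\le p<\infty.$$

*Proof.* Fix a closed ball $\kappa\subset\Omega$. By Lemma 6.1, the matrices $H_k=D^2u_k$ are bounded on $\kappa$ for $k$ large, and converge to $H=D^2u$ weakly in $L^2(\kappa)$. It suffices to show that every subsequence has a further subsequence converging strongly in $L^2(\kappa)$.

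Let $\Pi(x)$ be the orthogonal projection onto $\ker H(x)$. The functions $\operatorname{tr}(H_k\Pi)$ are nonnegative, and their integrals tend to $0$. Along a subsequence, they tend to $0$ almost everywhere. Fix a point $x$ where this happens, where Theorem 5.1 applies, and which is regular for all the $u_k$. Let $G$ be a cluster point of $H_k(x)$. Then $G\ge0$ and $G\Pi=0$.

Choose decompositions of $x$ relative to $E_k$ with at most $n+1$ terms. By Lemma 6.1, along a subsequence on which $H_k(x)\to G$, they converge to a decomposition relative to $E$, once the terms whose weights tend to $0$ are discarded. Also, $\nabla u_k(x)\to\nabla u(x)$. Inequality (2.5) uses only two derivatives near the phases, so it holds for $E_k$. Passing to the limit in local coordinates, we get
$$G\Big[\sum\lambda_iw_i\Big]\le\sum\lambda_iA_i[w_i],\qquad\forall\,w_i\in T_i.$$

Since $G$ vanishes on $\ker H$, (2.7) now gives $0\le G\le H$, and hence $\operatorname{tr}G^2\le\operatorname{tr}H^2$. By Fatou's lemma,
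$$\limsup_{k\to\infty}\int_\kappa\operatorname{tr}H_k^2\,dx\le\int_\kappa\operatorname{tr}H^2\,dx.$$
Together with weak convergence, this implies strong convergence. $\square$

**Corollary 6.1.** *Let $n\ge2$ and $r>n$. If a family of functions on $\mathbf R^n$ is uniformly superlinear and bounded in $C^r$ on compact sets, then its convex envelopes form a relatively compact subset of $W^{2,p}_{\rm loc}(\mathbf R^n)$, $1\le p<\infty$.*

*Proof.* Choose $n<r'<r$. Every sequence in the family has a subsequence converging in $C^{r'}$ on compact sets. Apply Theorem 6.1 to its limit. $\square$

## 7. OPTIMALITY OF THE THRESHOLD

**Theorem 7.1.** *Let $3\le N\le n$. There are a function $E$, satisfying (2.1) and (2.2) for every $2\le r<N$, and a nonempty open set $\Omega_0\subset\Omega$, with the following properties.*

(i) *At every point of $\Omega_0$ and for every decomposition,*
$$\sum\lambda_iHA_i^+H=\tfrac12H\ne0.$$

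(ii) *There are $C^\infty$ functions $E_k$ on $\operatorname{dom}(E)$, satisfying (6.1) and converging to $E$ in $C^r$ for every $r<N$, such that no subsequence of $D^2\operatorname{conv}E_k$ converges in measure to $D^2\operatorname{conv}E$ on $\Omega_0$.*

*If $N=n$, one can take $\operatorname{dom}(E)=\mathbf R^n$. If $N=n-1$, one can take $\operatorname{dom}(E)$ to be a sphere.*

*Proof.* Put $m=N-1$. We first construct a function $W(t,y)$ on $\mathbf R\times[0,1]^m$. Let $b_l=l+3$, $\delta_0=\epsilon_0=1$, and

$$\delta_l=\frac{\delta_{l-1}}{4b_l},\qquad\epsilon_l=\frac{\epsilon_{l-1}}{b_l^m},\qquad\text{so that}\quad\epsilon_l=(4^l\delta_l)^m\le\delta_l.$$

We define cubes $Q$ with labels $a_Q$. Generation $0$ consists of $[0,1]^m$, with label $0$. Divide each cube $Q'$ of generation $l-1$ into $b_l^m$ equal cubes, and shrink each of them about its center by the factor $4$. The resulting closed cubes, of side $\delta_l$, are the children of $Q'$. Give them the labels $a_{Q'}+j\epsilon_l$, $0\le j<b_l^m$. The labels of generation $l$ are then exactly $0,\epsilon_l,\dots,1-\epsilon_l$.

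Let $\mathcal C$ be the Cantor set of points lying in a cube of every generation. For $y\in\mathcal C$, the labels of these cubes converge to a number $a(y)$, and $a(\mathcal C)=[0,1]$.

For $Q$ of generation $l\ge1$, put $R_Q=\{|t-a_Q|\le\delta_{l-1}\}\times Q$. Choose a smooth function $0\le\chi_Q\le1$, equal to $1$ on $R_Q$ and supported in the concentric box twice as large, whose derivatives of order $j$ are $O(\delta_l^{-j})$. In each generation the supports are disjoint. For $l\ge2$, the support of $\chi_Q$ lies in the box $R_{Q'}$ of the parent $Q'$, because $2\delta_{l-1}+\epsilon_{l-1}\le\delta_{l-2}$. Define $W_0=t^2$ and

$$W_l=W_{l-1}+\sum_Q\chi_Q\big[(t-a_Q)^2-W_{l-1}\big],$$

where the sum is over generation $l$. By induction,

$$(7.1)\quad W_l=(t-a_Q)^2\ \text{ on }R_Q,\qquad W_l\ge\operatorname{dist}(t,\epsilon_l\mathbf Z)^2\ \text{ everywhere}.$$

On the support of $\chi_Q$, the bracket equals $(a_{Q'}-a_Q)(2t-a_Q-a_{Q'})$. Consequently,

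$$\|W_l-W_{l-1}\|_{C^r}\le C\epsilon_{l-1}\delta_{l-1}\delta_l^{-r}\le C\,4^{lm}(4b_l)^N\delta_l^{N-r}.$$

Since $\delta_l\le1/l!$, these bounds are summable for $r<N$. Hence $W_l$ converges to a function $W\ge0$ in $C^r$ for every $r<N$, and in particular in $C^2$. By (7.1),

$$(7.2)\quad W=0\quad\text{and}\quad D^2W=2\,dt^2\quad\text{at }(a(y),y),\quad y\in\mathcal C.$$

These are the only zeros of $W$ in $[0,1]\times\mathcal C$. Indeed, if $t\ne a(y)$, let $Q\ni y$ be the first cube, of generation $l\ge1$ say, with $|t-a_Q|>\delta_{l-1}$. All later cutoffs vanish at $(t,y)$, so $W(t,y)$ is a convex combination of $(t-a_Q)^2$ and $(t-a_{Q'})^2$. Both are positive, since $|a_Q-a_{Q'}|\le\delta_{l-1}$.

We next choose the domain of $E$. It is either $\mathbf R\times\Sigma$, where $\Sigma=\mathbf R^m\times\{-1,1\}^{n-N}$, or, when $N=n-1$, the sphere of radius $5$. In the latter case we write its points as $(t,\sqrt{25-t^2}\,y)$, with $y$ in the unit sphere $\Sigma$ of $\mathbf R^{n-1}$.

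In both cases the origin is interior to $\operatorname{conv}\Sigma$. We can thus choose finitely many small disjoint coordinate cubes in $\Sigma$, and an open ball $\mathcal B$ about the origin of $\mathbf R^{n-1}$, such that any set meeting all the cubes contains $\mathcal B$ in its convex hull. Identify each cube with $[0,1]^m$ and copy $W$ and $W_k$ onto it. Extend them by $t^2$ elsewhere. This preserves their smoothness, since they differ from $t^2$ only on a compact subset of $[-2,3]\times(0,1)^m$.

Let $V\ge0$ be a smooth function on $\Sigma$ which vanishes exactly on the copies of $\mathcal C$ and has zero second derivatives there. In the first case, choose $V$ superlinear. On the sphere, multiply $V$ by a cutoff in $t$ which equals $1$ on $[-4,4]$ and vanishes near $\pm5$. Put

$$E=t^2+W+V,\qquad E_k=t^2+W_k+V,\qquad\Omega_0=(0,\tfrac12)\times\mathcal B.$$

We have $E\ge t^2$. For each $t\in[0,1]$, equality holds at some point of every coordinate cube. Hence $u=t^2$ on $\Omega_0$, and $H=2e_1\otimes e_1$ there, where $e_1$ is the direction of the $t$-axis.

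By (2.3), each phase of a point of $\Omega_0$ has the same first coordinate as that point and satisfies $W=V=0$. By (7.2), $A_i=4\,dt^2$. It follows that
$$A_i^+[e_1]=\max_{w\in T_i}\{2e_1\cdot w-4(e_1\cdot w)^2\}=\tfrac14,$$
which proves (i).

For (ii), put $\psi_k(t)=t^2+\operatorname{dist}(t,\epsilon_k\mathbf Z)^2$. By (7.1), $E_k\ge\psi_k(t)$, and for each $t\in[0,1-\epsilon_k]$ equality holds at some point of every coordinate cube. On each interval $[j\epsilon_k,(j+1)\epsilon_k]$, the function $\operatorname{conv}\psi_k$ equals $\psi_k$ on the two outer quarters and is the chord on the middle half. Therefore $u_k=(\operatorname{conv}\psi_k)(t)$ on $\Omega_0$ for $k\ge1$, and $\partial_t^2u_k$ takes only the values $0$ and $4$ almost everywhere there. Hence
$$|\partial_t^2u_k-\partial_t^2u|=2\quad\text{almost everywhere on }\Omega_0,$$
for every $k\ge1$. $\square$

The sequence $(E_k)$ also shows that Corollary 6.1 is false for $r<n$ when $n\ge3$.

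Three questions remain. The count in §4 needs the strict inequality $r>N$, so the borderline class $C^N$ is not covered. We do not know how far the hypothesis of Theorem 5.2 can be lowered. Finally, Corollary 6.1 gives the Hessians a common modulus of continuity in $L^p_{\rm loc}$, but the proof does not show whether this modulus can be taken to be a power for every $r>n$.
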